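# The Exact Endpoint of the Constant Frontier for Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of communicating MDPs is at least a constant times $\sqrt{DSAT}$, but the best constant has not been identified. Shihab, Al Ahsan and Swaqeeb certified coefficients from $0.0152$ to $0.0291$ on seven unbounded parameter regimes, with limiting value $1/32$. We raise the coefficients on the same regimes to between $0.267$ and $0.445$. We then determine exactly where such a frontier ends: the supremum of all valid coefficients is
$$c_\star=\frac4{\sqrt{27}}\max_{x>0}\frac{\log(1+x)}{\sqrt x}=0.6194\ldots$$
The lower construction hides good actions at both rewarding and unrewarding states, and forces the learner to find many of them. The matching upper bound concerns expected regret, contains no logarithm, and covers the whole diameter-bounded class as the number of actions grows.

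## 1 Introduction

Average-reward reinforcement learning describes an agent that must learn and earn along a single trajectory. With $S$ states, $A$ actions, diameter $D$ and horizon $T$, Jaksch et al. (2010) proved that expected regret can be as large as $0.015\sqrt{DSAT}$. Later algorithms attain this order up to logarithms (Zhang and Ji 2019; Boone and Zhang 2024; Zamir, Zurek and Chen 2026). These results leave the multiplier undetermined.

Shihab et al. (2026) studied the multiplier directly. They proved a frontier of coefficients, each valid once $S$, $A$, $D$ and $T$ pass stated thresholds. Their best finite coefficient is $0.0291$, their limit is $\frac1{32}\sqrt{(A-3)/A}$, and they claim no upper coefficient. We know of no larger published lower coefficient.

Let $x_\star=3.9215\ldots$ be the positive root of $\log(1+x)=2x/(1+x)$, and put
$$f_\star=\frac{\log(1+x_\star)}{\sqrt{x_\star}}=0.8047\ldots,\qquad c_\star=\frac{4f_\star}{\sqrt{27}}=0.6194\ldots\tag{1}$$

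This paper has three contributions. First, a new finite certificate multiplies every coefficient of the earlier frontier by more than $14$ (Theorems 3 and 4). Second, a refinement gives the limiting lower coefficient $c_\star(1-1/A)$ for every $A\ge2$ (Theorem 5). Third, an upper bound with the same constant shows that no choice of thresholds supports a coefficient above $c_\star$ (Theorem 6 and Corollary 7). The appendices contain the full proofs.

## 2 Setup, Related Work, and Comparison Protocol

Rewards lie in $[0,1]$. The diameter is the largest, over ordered pairs of states, of the smallest expected travel time between them. A communicating MDP has an optimal gain $\rho^\star$ and a bias $h$ such that
$$\operatorname{gap}(s,a):=\rho^\star+h(s)-r(s,a)-\sum_{s'}p(s'\mid s,a)h(s')\ge0,$$
with equality for some action at each state (Puterman 1994). The regret $\mathcal R_T=T\rho^\star-\sum_{t\le T}R_t$ satisfies
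$$\mathbb E\mathcal R_T=\mathbb E\sum_{t\le T}\operatorname{gap}(s_t,a_t)+\mathbb E[h(s_{T+1})-h(s_1)].\tag{2}$$
The same identity holds at stopping times of finite mean.

Write $\mathfrak R=\mathfrak R(S,A,D,T)$ for the minimax expected regret over initial states and MDPs with $S$ states, at most $A$ actions per state, and diameter at most $D$. The learner may know all four parameters. We use the regimes of Shihab et al.,
$$\mathcal G(S_\circ,A_\circ,d_\circ,C_\circ)=\{S\ge S_\circ\text{ even},\ A\ge A_\circ,\ D\ge d_\circ(L+1),\ T\ge C_\circ DSA\},\tag{3}$$
where $L$ is the graph diameter of the binary heap with $S/2$ vertices. A *heap* is a tree filled level by level from the left.

**Related work.** Hiding one good action goes back to Auer et al. (2002). Jaksch et al. (2010) and Shihab et al. (2026) combine it with slow two-state blocks, and Domingues et al. (2021) place the candidate actions at the leaves of a tree. Our testing lemma is a change of measure of the kind used by Garivier et al. (2019). Summing an exponential testing bound over time appears in Perrault et al. (2019). Our menus imitate bandits with multiple plays (Anantharam et al. 1987).

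The upper proof uses minimax duality with a concave potential of the posterior (Russo and Van Roy 2016; Lattimore and Szepesvári 2019). It also uses posterior sampling (Osband et al. 2013), search by sequential tests (Lai et al. 2011), and a total-variance argument (Azar et al. 2013).

In episodic problems, Zamir, Boone, Zurek and Chen (2026) remove the logarithms from the minimax rate without identifying its constant. Chen (2026) shows that the log-free rate fails when the whole return is bounded by one. Neither result concerns the quantity studied here.

Following Shihab et al., we compare coefficients only under the same probability mode and normalization.

| Result | Mode | Form | Coefficient | Conditions |
|---|---|---|---|---|
| Jaksch et al., lower | expectation | $\sqrt{DSAT}$ | $0.015$ | finite |
| Shihab et al., lower | expectation | $\sqrt{DSAT}$ | $0.0152$–$0.0291$ | Table 3 |
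| Boone and Zhang, upper | expectation and high probability | $\sqrt{\operatorname{sp}(h)SAT\log(\cdot)}$ | not isolated | large $T$ |
| Theorem 4, lower | expectation | $\sqrt{DSAT}$ | $0.267$–$0.445$ | Table 3 |
| Theorem 5, lower | expectation | $\sqrt{DSAT}$ | $c_\star(1-1/A)$ | limit |
| Theorem 6, upper | expectation | $\sqrt{DSAT}$ | $c_\star\sqrt{1+27/(32D)}$ | limit (8) |

*Table 1: Coefficients and their normalizations.*

## 3 Finite and Limiting Lower-Bound Certificates

Fix an integer $\ell\ge1$ and reals $H>1$ and $0<u\le1/2$. A *two-sided MDP* has sides $\sigma\in\{0,1\}$. Each side has a root $o_\sigma$ at level $0$, possibly further *routing states* at levels $1,\dots,\ell-1$, and *waiting states* at level $\ell$. The root counts as a routing state. The process starts at $o_0$.

- An action at a routing state of level $d$ is of one of two kinds. It moves, possibly at random, to a routing state of level $d+1$. Or it moves to a given waiting state with probability $1/(\ell-d)$ and otherwise stays. In both cases the level rises by one in expectation.
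- At a waiting state, actions $1,\dots,A-1$ are *arms*. An arm with crossing probability $p$ moves to $o_{1-\sigma}$ with probability $p$ and otherwise stays. Action $A$ is a *reset* to $o_\sigma$.
- Arms on side $1$ pay one. All other actions pay zero.

Arms are *ordinary* or *special*, apart from one *exit* arm on side $1$. We require that on each side some routing rule ends surely at a state with a special arm. Put
$$\rho=\frac{2H}{3H+2\ell},\qquad\Gamma=\rho Hu,\qquad\tau=(3+u)H+2\ell.\tag{4}$$
The optimal gain is $\rho$, and Table 2 lists the gaps.

| Action | Crossing probability | Gap |
|---|---|---|
| routing | – | $0$ |
| reset | – | $\rho(\ell+1)$ |
| side 0, special | $p_0^\star=1/H$ | $0$ |
| side 0, ordinary | $p_0=1/((1+u)H)$ | $\Gamma p_0$ |
| side 1, special | $p_1^\star=1/(2H)$ | $0$ |
| side 1, ordinary | $p_1=1/(2(1-u)H)$ | $\ge\Gamma p_1$ |
| side 1, exit | $1$ | $\ge\Gamma$ |

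*Table 2: Construction ledger.*

The exit arm keeps the diameter close to $H$, although an optimal stay on side $1$ lasts $2H$ steps.

**Lemma 1 (Testing a rare event).** If $P(E^c)\le\alpha$ with $0<\alpha\le1$, then $Q(E)\ge\alpha^\alpha e^{-\mathrm{KL}(P\|Q)}-\alpha$.

A *visit* to a side lasts from arrival on that side until the next crossing. For the analysis, continue the process after time $T$ by always playing action $1$, with the exit arm now behaving as an ordinary arm.

**Lemma 2 (From visits to regret).** Let $n$ be an integer with $1\le n\le T/\tau$. Among the first $n$ visits to each side, let $Z$ count those that end through a nonspecial arm. Let $N_{\rm res}$ count all resets. Then
$$\mathbb E\mathcal R_T\ge\Gamma\,\mathbb EZ+\rho(1-u)(\ell+1)\,\mathbb EN_{\rm res}-\tfrac12\rho u\tau\sqrt n.\tag{5}$$

For the finite certificate, each side is an $A$-ary heap with one special arm. Write $\phi(x)=(1-e^{-x})/x$.

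**Theorem 3 (Finite lower certificate).** Let $S=2K\ge4$ and $A\ge2$, and let $\ell$ be the depth of the $A$-ary heap with $K$ vertices. Suppose
$$H:=D-3\ell>1,\qquad m:=(A-1)\bigl(K-\lceil(K-1)/A\rceil\bigr)-1\ge1.$$
For every $0<u\le1/2$ and integer $1\le n\le T/\tau$,
$$\mathfrak R\ge2\Gamma n\left[m^{-1/m}\phi\!\left(\frac{n\bar\kappa}m\right)-\frac1m-\frac1n-\frac{\tau}{4H\sqrt n}\right],\qquad\bar\kappa=\frac{H}{2(H-1)}\log\frac1{1-u^2}.\tag{6}$$

**Proof roadmap.** The first $j$ visits to a side carry divergence about $j\bar\kappa/m$ concerning its special arm. Lemma 1 bounds from below the probability that visit $j$ misses this arm. Lemma 2 charges $\Gamma$ for each miss.

To obtain uniform statements, set
$$m_\circ=\frac{(A_\circ-1)^2(S_\circ/2-1)-1}{A_\circ},\qquad e_\circ=\frac2{3(d_\circ-1)},\qquad y_\circ=3+e_\circ+\sqrt{5/C_\circ},$$
$$\underline c=\frac4{3+e_\circ}\sqrt{\frac{2.47\,m_\circ}{y_\circ S_\circ A_\circ}\Bigl(1-\frac7{6d_\circ}\Bigr)\Bigl(1-\frac5{2C_\circ}\Bigr)}\left(0.57-\frac{\log m_\circ}{m_\circ}-\frac2{\sqrt{C_\circ S_\circ A_\circ}}\right).\tag{7}$$

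**Theorem 4 (Uniform envelope).** If $S_\circ\ge16$, $A_\circ\ge5$, $d_\circ\ge8$ and $C_\circ\ge25$, then $\mathfrak R\ge\underline c\sqrt{DSAT}$ throughout $\mathcal G(S_\circ,A_\circ,d_\circ,C_\circ)$.

| $S_\circ$ | $A_\circ$ | $d_\circ$ | $C_\circ$ | Shihab et al. | $\underline c$, rounded down | Ratio exceeds |
|---|---|---|---|---|---|---|
| 24 | 5 | 64 | 100 | 0.0152 | **0.276** | 18 |
| 40 | 5 | 16 | 50 | 0.0153 | **0.280** | 18 |
| 24 | 8 | 8 | 25 | 0.0177 | **0.267** | 15 |
| 40 | 10 | 8 | 25 | 0.0200 | **0.303** | 15 |
| 24 | 50 | 8 | 25 | 0.0239 | **0.343** | 14 |
| 100 | 20 | 16 | 50 | 0.0253 | **0.390** | 15 |
| 100 | 100 | 64 | 100 | 0.0291 | **0.445** | 15 |

*Table 3: The two frontiers on identical regimes.*

**Menus.** A single special arm is not the hardest case. Divide each side into many groups, about $k$ of which contain a special arm. At each visit the learner names a *menu* of $k$ groups and is sent to a uniformly random one. A discovery now repairs only one place on the menu, and exploiting it leaves fewer places for the remaining search. This replaces $1-e^{-x}$ by the larger function $\log(1+x)$.

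**Theorem 5 (Limiting lower certificate).** Along any sequence with $A\ge2$, $S\to\infty$, $D/(1+\log_AS)\to\infty$ and $T/(DSA)\to\infty$,
$$\mathfrak R\ge\bigl(c_\star(1-1/A)-o(1)\bigr)\sqrt{DSAT}.$$

Since $(1-1/A)^2\ge1-3/A$, this exceeds the earlier limit by a factor of more than $19$ for every $A\ge5$.

## 4 A Matching Upper Certificate and Comparability

**Theorem 6 (Upper certificate).** Fix $S$ and $D$. Let $A,T\to\infty$ with
$$\frac{\log\min\{A,\,T/A\}}{\log\log T}\to\infty.\tag{8}$$
Then $\mathfrak R\le(c_\star+o(1))\sqrt{(D+27/32)\,SAT}$.

Condition (8) includes every polynomial horizon $T=\lceil A^\kappa\rceil$ with $\kappa>1$.

**Proof roadmap.** There are four steps.

1. A preliminary phase localizes the model at negligible cost.
2. State–action pairs are sorted into polylogarithmically many types. Substitution within a type barely changes a stationary distribution.
3. Each type is searched by sequential tests. The search rate is the posterior mean of its optimal occupancy, counted only on the event that its best action is still undiscovered.
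4. A concave potential bounds the total search cost by $(f_\star+o(1))\sqrt{2VSAT}$, where $V=8D/27+1/4$ bounds the variance per step.

**Corollary 7 (Endpoint of the frontier).** Taking the supremum over all regimes (3),
$$\sup_{\mathcal G}\ \inf_{(S,A,D,T)\in\mathcal G}\frac{\mathfrak R}{\sqrt{DSAT}}=c_\star.$$
Moreover, for any horizons $T=T(A)$ satisfying (8),
$$\lim_{S,D\to\infty}\liminf_{A\to\infty}\frac{\mathfrak R}{\sqrt{DSAT}}=\lim_{S,D\to\infty}\limsup_{A\to\infty}\frac{\mathfrak R}{\sqrt{DSAT}}=c_\star.$$

*Proof.* Every regime contains points with $S$ fixed, $D$ fixed but arbitrarily large, $A\to\infty$ and $T=A^2$. By Theorem 6, its infimum is at most $c_\star$. Conversely, any sequence of points taken from $\mathcal G(j,j,j,j)$, $j\to\infty$, satisfies the hypotheses of Theorem 5 with $A\to\infty$. This proves the first identity.

For the second, Theorem 6 gives the upper bound. For the lower bound, take any sequence $S,D\to\infty$. For each term choose $A\ge S$ that nearly attains the inner liminf and satisfies $T/(DSA)\ge S$. Then apply Theorem 5. ∎

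Both sides concern expected regret over the same class, with the same side information and no logarithm. Their coefficient ratio is therefore meaningful, and it tends to one.

## 5 Discussion and Limitations

The constant has two sources. The factor $8/27$ is the maximum of $2\rho^2(1-\rho)$, attained at gain $2/3$. Half of this variance comes from entering the rewarding side and half from leaving it, so both sides must hide information. The factor $f_\star$ measures the cost of search when exploiting past discoveries competes with making new ones.

The entries of Table 3 are not claimed to be optimal for their own regimes. Theorem 6 is asymptotic and uses minimax duality, so it gives neither a finite threshold nor an efficient algorithm. Its learner knows $D$ and $T$. The exact constant for fixed $A$, and for horizons outside (8), is not determined here.

## Appendix A: Lower-Certificate Proofs

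### A.1 Gaps and divergences

For a state $s$ of level $d$ on side $\sigma$, put $h(s)=\rho d+\sigma\rho(H+\ell)$. Then $h\ge0=h(o_0)$. At the waiting states of side $1$, $h=\rho(H+2\ell)=2H(1-\rho)$.

With respect to $(\rho,h)$, routing has gap $0$ and a reset has gap $\rho(\ell+1)$. An arm with crossing probability $p$ has gap
$$\rho p\,(1/p-H)\ \text{ on side }0,\qquad(1-\rho)p\,(2H-1/p)\ \text{ on side }1.$$
Since $2(1-\rho)\ge\rho$ and $1\le2(1-u)H$, Table 2 follows. All gaps are nonnegative, and routing to special arms incurs none. Hence $\rho^\star=\rho$. The telescoping identity (2) then shows that $\mathbb E\mathcal R_T$ is at least the expected sum of gaps.

Let $\kappa_\sigma=\mathrm{kl}(p_\sigma,p_\sigma^\star)/p_\sigma$. We have $\mathrm{kl}(p,p^\star)=\int_{p^\star}^p\frac{p-z}{z(1-z)}\,dz$, and all four probabilities are at most $1/H$. Therefore
$$\kappa_0\le\tfrac H{H-1}\bigl(u-\log(1+u)\bigr),\qquad\kappa_1\le\tfrac H{H-1}\bigl(-u-\log(1-u)\bigr).\tag{A1}$$
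In particular, $\kappa_0+\kappa_1\le2\bar\kappa$.

Summing conditional crossing probabilities over the first $j$ visits to side $\sigma$ gives
$$p_\sigma\,\mathbb E[\text{plays of ordinary arms}]=\mathbb E[\text{visits ended by an ordinary arm}]\le j.\tag{A2}$$

### A.2 Proof of Lemma 1

Let $g=\mathbf 1_E+\alpha\mathbf 1_{E^c}$. Change of measure and Jensen's inequality give
$$Q(E)+\alpha\ge\mathbb E_Qg\ge\exp\{\mathbb E_P\log g-\mathrm{KL}(P\|Q)\}\ge\alpha^\alpha e^{-\mathrm{KL}(P\|Q)}.\qquad∎$$

### A.3 Proof of Lemma 2

A *cycle* is a visit to side $0$ followed by a visit to side $1$. Let $t_n$ be the time at which cycle $n$ ends. Charge $\Gamma p$ for each play of a nonspecial arm with crossing probability $p$. The expected charge up to $t_n$ is $\Gamma\,\mathbb EZ$.

Up to time $T$, each charge is at most the gap of the action. After time $T$, it is at most $\Gamma/H=\rho u$. Including the gaps of resets,
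$$\mathbb E\mathcal R_T\ge\Gamma\,\mathbb EZ+\rho(\ell+1)\mathbb EN_{\rm res}-\rho u\,\mathbb E(t_n-T)_+.$$

Call a step *idle* if it is a reset or belongs to the routing passage that follows a reset. The expected number of idle steps is $(\ell+1)\mathbb EN_{\rm res}$. Let $Y_j$ count the other steps of cycle $j$.

From any point of a cycle, the expected number of its remaining nonidle steps is at most $(1+u)H+2H+2\ell=\tau$. Also, $Y_j^2$ is at most twice the sum, over these steps, of the number remaining (including the current one). Conditionally on earlier cycles, it follows that $\mathbb EY_j\le\tau$ and $\mathbb EY_j^2\le2\tau\,\mathbb EY_j$. The conditional variance is thus at most $\tau^2$.

The conditionally centred sum of $Y_1,\dots,Y_n$ has mean zero and second moment at most $n\tau^2$. Its positive part therefore has mean at most $\tau\sqrt n/2$. Since $n\tau\le T$,
$$\mathbb E(t_n-T)_+\le(\ell+1)\mathbb EN_{\rm res}+\tau\sqrt n/2.$$
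Substitution proves (5). ∎

### A.4 Proof of Theorem 3

Make each side an $A$-ary heap with $K$ vertices. Its $\lceil(K-1)/A\rceil$ internal vertices are routing states, with level equal to depth. Spare routing actions duplicate existing ones. The leaves are waiting states. Set aside one arm on each side, and let it be the exit on side $1$. Independently on each side, choose the special arm uniformly among the other $m$.

From any state, the root of its side can be reached in expected time at most $\ell$. From a root, any state of the same side can be reached in expected time at most $\ell$. Crossing through the special arm of side $0$, or through the exit, shows that the diameter is at most $H+3\ell=D$.

Fix $\sigma$ and $j$. Let $Q$ be the joint law of the two chosen arms and the history up to the end of visit $j$ to side $\sigma$. Let $P$ be the same law when the chosen arm of side $\sigma$ behaves as an ordinary arm.

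Under $P$, that arm is independent of the history. It therefore ends visit $j$ with probability at most $1/m$. The chain rule and (A2) give $\mathrm{KL}(P\|Q)\le j\kappa_\sigma/m$. By Lemma 1, under $Q$ the visit ends through a nonspecial arm with probability at least
$$m^{-1/m}e^{-j\kappa_\sigma/m}-1/m.$$

Now $\sum_{j=1}^ne^{-j\kappa_\sigma/m}\ge n\phi(n\kappa_\sigma/m)-1$, and $\phi$ is convex and decreasing. Summing over $j$ and $\sigma$ gives
$$\mathbb EZ\ge2n\bigl[m^{-1/m}\phi(n\bar\kappa/m)-1/m-1/n\bigr].$$
Averaging Lemma 2 over the chosen arms proves (6). ∎

### A.5 Proof of Theorem 4

*Geometry.* Let $j=\lfloor\log_2K\rfloor\ge3$. The binary heap satisfies $L+1\ge2j$. Also $\ell\le\lceil(j+1)/2\rceil$, which is at most $2j/3$ unless $j=4$. When $j=4$, we have $K\le31$ and $A\ge5$, so $\ell\le2$. Thus $3\ell\le L+1\le D/d_\circ$ and $D\ge6d_\circ$. It follows that
$$2\ell/H\le e_\circ,\qquad H-1\ge D\bigl(1-7/(6d_\circ)\bigr).$$
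Further, $m\ge((A-1)^2(K-1)-1)/A$. Hence $m\ge m_\circ\ge22$ and $m/(SA)\ge m_\circ/(S_\circ A_\circ)$.

*Parameters.* Take
$$n=\Bigl\lfloor\frac T{y_\circ H}\Bigr\rfloor,\qquad z=\frac{5m(H-1)}{2nH},\qquad u^2=1-e^{-z}.$$
Since $y_\circ\le3.6$, we have $T/(y_\circ H)>100$. Therefore $n\ge0.99\,T/(y_\circ H)\ge0.275\,C_\circ SA$. Together with $m\le SA/2$, this gives $u^2\le z\le5/C_\circ$. Consequently $u\le1/2$, $\tau\le y_\circ H$ and $n\tau\le T$. By construction, $n\bar\kappa/m=5/4$.

*The bracket in (6).* We have $\phi(5/4)>0.57$, $m^{-1/m}\ge1-(\log m)/m$ and $1\le0.43\log m$. Moreover,
$$\frac1n+\frac{\tau}{4H\sqrt n}\le\frac1{\sqrt n}\le\frac2{\sqrt{C_\circ S_\circ A_\circ}}.$$
The bracket is therefore at least the last factor of (7), which is positive.

*The prefactor in (6).* We have $2\Gamma n=2\rho\sqrt{\tfrac52\phi(z)\,mnH(H-1)}$. Insert $\rho\ge2/(3+e_\circ)$, $\phi(z)\ge1-5/(2C_\circ)$ and $nH\ge0.99\,T/y_\circ$. This gives the remaining factors of (7). ∎

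### A.6 Proof of Theorem 5

Fix an integer $r\ge2$, and put $\alpha=1/r$, $k=r^2$ and $G=r^3+r^2+r$. We first take the limit along the given sequence, and then let $r\to\infty$.

*The family.* Each side begins with a complete $A$-ary routing tree of the least depth that provides at least $\binom Gk$ terminal actions. Its number of states is bounded in terms of $r$. Label its terminal actions by $k$-subsets of $[G]$, using every subset. The action labelled $U$ moves to the root of a uniformly random group in $U$.

The $2G$ groups are $A$-ary heaps that share the remaining states as equally as possible. Their leaves are the waiting states. Designate the same number $K'$ of *candidate* arms in every group, excluding the exit, so that
$$m:=GK'=(1-o(1))(1-1/A)^2SA/2.$$

Set $u=\sqrt{6x_\star mD/T}$, which tends to zero. Let $\ell$ be the larger of the total depth and $\lceil2Du\rceil$. Then $\ell=o(D)$. Put $H=D-(k+2)(\ell+1)$ and $n=\lfloor T/\tau\rfloor$, so that $H\sim D$ and $n\sim T/(3D)$.

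Independently on each side, draw $\nu$ uniformly from $\{k,\dots,k+r-1\}$. Draw a uniformly random ordered list of $\nu$ distinct groups, and make a uniformly random candidate special in each. Since $\nu\ge k$, some routing rule ends surely at a special arm.

Using resets, any state can be reached from the root of its side in expected time at most $k(\ell+1)$. The diameter is thus at most
$$\max\{H+2\ell+k(\ell+1),\ (2k+1)(\ell+1)\},$$
which is eventually at most $D$.

*Bad visits.* Call a visit *bad* if it contains a reset or ends through a nonspecial arm. Since $(1-u)(\ell+1)\ge Hu$, Lemma 2 gives
$$\mathbb E\mathcal R_T\ge\Gamma\,\mathbb E[\text{bad visits in the first }n\text{ cycles}]-o(\Gamma n).\tag{A3}$$

Fix a side. Let $w_j^\nu$ be the probability that its $j$th visit is bad when it has $\nu$ special arms, and let $W_j^\nu=\sum_{i\le j}w_i^\nu$. We also use this notation for $\nu=k-1$, which serves only as a reference law.

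Let $U_j$ be the first menu chosen in visit $j$. Let $Q$ be the joint law of the special arms and the history up to that choice. Let $P$ be the same law when the last listed arm behaves as an ordinary arm.

Under $P$, given the other special arms and the history, the last arm is uniform over the candidates of at least $r^3$ groups. Its group therefore lies in $U_j$ with probability at most $k/r^3=\alpha$. By (A1), both $\kappa_\sigma$ are at most some $\kappa\sim u^2/2$. The chain rule and (A2) give
$$\mathrm{KL}(P\|Q)\le\frac{\kappa W_{j-1}^{\nu-1}}{r^3K'}=\frac xnW_{j-1}^{\nu-1},\qquad x:=\frac{n\kappa}{r^3K'}\to\frac{G}{r^3}\,x_\star.$$

A visit is bad whenever the first group drawn has no special arm. The list is exchangeable under $Q$, so
$$1-w_j^\nu\le\frac\nu k\,Q(\text{last group}\in U_j)\le Q(\text{last group}\in U_j)+\alpha.$$
Lemma 1 now gives $w_j^\nu\ge\alpha^\alpha\exp(-xW_{j-1}^{\nu-1}/n)-2\alpha$.

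*Solving the recursion.* Let $w_j$ and $W_j$ be the averages over $\nu$. Shifting the range of $\nu$ by one changes the average of $W_j^\nu$ by at most $\alpha n$. Jensen's inequality and $W_j\le n$ give
$$w_j\ge b\,e^{-xW_{j-1}/n},\qquad b=\alpha^\alpha e^{-\alpha x}-2\alpha e^x.$$
For large $r$ we have $b>0$. Then
$$e^{xW_j/n}-e^{xW_{j-1}/n}\ge\frac xn\,w_je^{xW_{j-1}/n}\ge\frac{bx}n,$$
so $W_n\ge n\log(1+bx)/x$.

This holds on both sides. As $r\to\infty$, the limiting values satisfy $b\to1$ and $x\to x_\star$. Finally,
$$2\Gamma n\sim\tfrac49\sqrt{6x_\star mDT}\sim\tfrac4{\sqrt{27}}(1-1/A)\sqrt{x_\star DSAT}.$$
Substitution in (A3) proves the theorem. ∎

## Appendix B: Upper-Certificate Proofs

### B.1 Conventions and two lemmas

Notation in this appendix is independent of Appendix A. Constants in $O(\cdot)$ depend only on $S$ and $D$, and all estimates are uniform over models, priors and histories. Put
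$$L_T=\log T,\qquad\delta=\sqrt{A/T},\qquad\lambda=L_T^6,\qquad\epsilon=L_T^{-8},\qquad V=\tfrac8{27}D+\tfrac14.$$
We must prove that $\mathfrak R\le(f_\star+o(1))\sqrt{2VSAT}$. Costs of order $o(\delta T)$ may be discarded.

*Polylog* means at most $L_T^{O(1)}$. By (8), both $\delta\cdot\text{polylog}$ and $\text{polylog}/A$ tend to zero. A probability is *negligible* if it is smaller than every fixed power of $1/T$.

The learner duplicates actions so that each state has $A$, and replaces each reward by a Bernoulli draw with that mean. A model $M$ then assigns to each pair $i=(s,a)$ a law $P_i^M$ on the $2S$ outcomes $(R,s')$. For each $M$, fix:

- its gain $\rho^M$ and a bias $h^M$ with minimum zero;
- a deterministic policy with zero gap at every state;
- the stationary law $\mu^M$, on pairs, of one recurrent class of this policy.

The law $\mu^M$ charges at most one pair per state. Summing the Bellman inequality along a fastest route between two states, and using nonnegativity of rewards, gives $0\le h^M\le\rho^MD$. By (2), interrupting a longer procedure at time $T$ increases its expected regret by at most $O(1)$.

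Write $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Then $\mathrm{TV}\le\mathsf H$ and $\mathsf H^2\le\mathrm{KL}$.

**Lemma 8 (Path comparison).** Let $P,Q$ be laws of a path of bounded length, with the same initial law. Suppose their one-step squared Hellinger distances are bounded by predictable numbers whose sum $X$ satisfies $X\le\xi\le1$ on every path. Then $\mathrm{TV}(P,Q)\le\sqrt\xi$ and $\mathbb E_QX\le16\,\mathbb E_PX$.

*Proof.* Let $a_t=\sum\sqrt{P_tQ_t}$ be the one-step affinity, and let $\widetilde P$ have kernels $\sqrt{P_tQ_t}/a_t$. Then $\sqrt{PQ}=\widetilde P\prod_ta_t$ and $\prod_ta_t\ge1-X/2\ge1/2$. Hence
$$\mathsf H^2(P,Q)\le\mathbb E_{\widetilde P}X\le\min\bigl\{\xi,\ 2\sqrt{\mathbb E_PX\,\mathbb E_QX}\bigr\}.$$
This proves the first claim. Since $X\le1$, the triangle inequality gives $|\sqrt{\mathbb E_QX}-\sqrt{\mathbb E_PX}|\le\mathsf H(P,Q)$. Squaring yields $\mathbb E_QX\le4\sqrt{\mathbb E_PX\,\mathbb E_QX}$, which is the second claim. ∎

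**Lemma 9 (Search profile).** Let $F(x)=\log(1+x)$ on $[0,x_\star]$ and $F(x)=f_\star\sqrt x$ on $[x_\star,\infty)$. Then $F'(x)\ge1/(1+x)$. The function $f(u)=F(u^2)/u$, with $f(0)=0$, is concave and takes values in $[0,f_\star]$.

*Proof.* For $x\ge x_\star$, we have $f_\star=2\sqrt{x_\star}/(1+x_\star)\ge2\sqrt x/(1+x)$. This proves the first claim.

For $x=u^2\le x_\star$, we have $f'(u)=2/(1+x)-g(x)$, where
$$g(x)=\frac{\log(1+x)}x=\int_0^1\frac{dt}{1+tx}.$$
This derivative is nonnegative and vanishes at $x_\star$, beyond which $f$ is constant. It remains to show that $-g'(x)\le2/(1+x)^2$. For $x\le1$, this follows from $-g'\le1/2$. For $1\le x\le x_\star$,
$$-g'(x)=\frac{g(x)-1/(1+x)}x\le\frac1{x(1+x)}\le\frac2{(1+x)^2}.\qquad∎$$

### B.2 Localization

Let $N_i$ count the plays of pair $i$, and let $\widehat P_{i,n}$ be the empirical law of its first $n$ outcomes. Put $\beta=(2S+4)L_T$ and $d_i=4\beta/N_i$. Let $\mathcal C$ be the set of models of diameter at most $D$ such that
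$$\mathsf H^2(P_i,\widehat P_{i,n})\le\beta/n\qquad\text{for all }i\text{ and }1\le n\le N_i.$$
Any two members of $\mathcal C$ have $i$th rows within squared Hellinger distance $d_i$.

The method of types (Cover and Thomas 2006) gives
$$\Pr\{\mathrm{KL}(\widehat P_{i,n}\|P_i)>\beta/n\}\le(n+1)^{2S}e^{-\beta}.$$
So the true model leaves $\mathcal C$ by time $T$ with probability $O(1/T)$. We stop the accounting when the learner first uses a set that excludes the true model. The rest of the run costs $O(1)$ in expectation.

For $M\in\mathcal C$, define $U(M)=\sum_i\mu_i^Md_i$. Averaging the Bellman inequality of $M'\in\mathcal C$ under $\mu^M$ gives
$$\rho^M-\rho^{M'}\le O\Bigl(\sum_i\mu_i^M\sqrt{d_i}\Bigr)\le O\bigl(\sqrt{U(M)}\bigr).\tag{B1}$$

**Lemma 10.** At expected regret $o(\delta T)$, the learner can ensure that $U(M)\le\lambda\delta^2$ for all $M\in\mathcal C$, unless time $T$ is reached first. It also obtains a navigation policy that reaches any state in expected time $O(1)$ in every $M\in\mathcal C$.

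*Proof.* Call $s\to s'$ *strong* if some action gives it probability at least $1/(SD)$. Some action leaves any given nonempty proper set of states with probability at least $1/D$, so a strong edge leaves that set. The strong edges therefore form a strongly connected graph.

At each state, cycle through the actions until each has been played $n_0=\lceil1/(\delta L_T)\rceil$ times. From then on, at that state, draw $s'$ uniformly and play the action with the largest empirical probability of $s'$ in those samples. Since $\beta/n_0\to0$, every strong edge out of a completed state now has probability at least $1/(2S^2D)$.

An uncompleted state is thus reached in expected time $O(1)$. All states are completed in $O(An_0)=o(\delta T)$ expected steps. The resulting rule is the navigation policy.

Next let $B_0=\lfloor n_0/(4\beta)\rfloor$. While $\sup_{\mathcal C}U>\lambda\delta^2$ and time $T$ has not been reached, run the following batch. Choose $M'\in\mathcal C$ with $U(M')\ge\frac12\sup_{\mathcal C}U$. Navigate to a state drawn from $\mu^{M'}$, and follow the policy of $M'$ for $B_0$ steps. Update $\mathcal C$ and the $d_i$ only between batches.

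Let $X=\sum_td_{i_t}\le1$, summed over the $B_0$ steps. Condition on the past, and let $M\in\mathcal C$ be the true model. Lemma 8 gives
$$B_0U(M')=\mathbb E_{M'}X\le16\,\mathbb E_MX.\tag{B2}$$
The Bellman equation of $M'$ gives
$$\mathbb E_M\sum_t(\rho^{M'}-R_t)\le O\Bigl(1+\mathbb E_M\sum_t\sqrt{d_{i_t}}\Bigr).$$
Combine this with (B1), (B2) and $U(M)\le2U(M')$. The batch, including navigation, has expected regret $O(1+\sqrt{B_0\mathbb E_MX})$.

Since $B_0\le N_i$, a harmonic sum bounds the total of $X$ over all batches by $O(AL_T^2)$. By (B2), the expected number $\bar n$ of batches satisfies $\bar nB_0\lambda\delta^2=O(AL_T^2)$. That is, $\bar nB_0=O(T/L_T^4)$. By Cauchy–Schwarz, the total expected regret is
$$O\Bigl(\bar n+\sqrt{\bar nB_0AL_T^2}\Bigr)=O(\delta T/L_T).\qquad∎$$

From now on, $\mathcal C$ and the $d_i$ are frozen.

### B.3 Types and substitution

Fix a reference model $M^\circ\in\mathcal C$, with rows $P_i^\circ$, gain $\rho^\circ$ and bias $h$. The *score* of a step is
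$$Y=R-\rho^\circ+h(s')-h(s).$$
Let $\theta_i^M$ be its mean at pair $i$ in model $M$, and write $\theta_i^\circ$ for the mean in $M^\circ$. For $M\in\mathcal C$,
$$\theta_i^\circ\le0,\qquad|\theta_i^M-\theta_i^\circ|=O(\sqrt{d_i}),\qquad\sum_i\mu_i^M\theta_i^M=\rho^M-\rho^\circ=O(\sqrt\lambda\,\delta).\tag{B3}$$
The last estimate is (B1). Put $\omega_i=1+|\theta_i^\circ|/\delta+d_i/\delta^2$. Lemma 10 and (B3) give $\sum_i\mu_i^M\omega_i=O(\lambda)$.

Two pairs have the same *type* if they share their state, the value of $\lfloor\log_2\omega_i\rfloor$, and the value of $\lfloor\epsilon^{-1}\log(P_i^\circ(o)+\delta^2)\rfloor$ for every outcome $o$. The number $G$ of types is polylog. For a type $g$, define
$$m_g^M=\sum_{i\in g}\mu_i^M,\qquad\omega_g=\max_{i\in g}\omega_i,\qquad v_g=\frac1{L_T}+\sup_{i\in g,\,M\in\mathcal C}\mathbb E_{P_i^M}Y^2.$$
For $M\in\mathcal C$ and $i\in g$,
$$\sum_gm_g^M\omega_g=O(\lambda),\qquad-O(\delta\omega_g)\le\theta_i^M\le O(\delta\sqrt{\omega_g}).\tag{B4}$$

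*Variance budget.* We claim that
$$\sum_gm_g^Mv_g\le V+o(1).\tag{B5}$$
Square the identity $Y+h(s)=R-\rho^\circ+h(s')$ and take expectations in the stationary chain of $M$. This gives
$$\mathbb EY^2=\mathbb E(R-\rho^\circ)^2+2\mathbb E[(R-\rho^\circ)h(s')]-2\mathbb E[h(s)Y].$$
The last term is $O(\lambda\delta)$ by (B4). The reward is Bernoulli with mean $\rho^\circ+o(1)$, and $0\le h\le\rho^\circ D$. Hence
$$\mathbb EY^2\le\rho^\circ(1-\rho^\circ)(1+2\rho^\circ D)+o(1)\le V+o(1).$$
All rows of one type, over all models in $\mathcal C$, are within $o(1)$ in total variation. This proves (B5).

*Remaining parameters.* Call $g$ *active* if $m_g^M\ge\epsilon$ for some $M\in\mathcal C$. By (B4), there is a power $\Pi$ of $L_T$ such that $\Pi\ge GL_T^2$ and $|\theta_i^M|\le\Pi\delta$ on active types. Put
$$\zeta=\Pi^{-20},\qquad B=\lceil L_T/\delta\rceil.$$

A *substituted batch* is specified by a model $M'\in\mathcal C$ and one representative pair in each type. For each pair $i$ charged by $\mu^{M'}$, let $j$ be the representative of its type, and define
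$$Q_j(o)\ \propto\ P_i^{M'}(o)\,\frac{P_j^\circ(o)+\delta^2}{P_i^\circ(o)+\delta^2}.\tag{B6}$$
The entries of $Q_j$ are within factors $e^{\pm2\epsilon}$ of those of $P_i^{M'}$. These rows therefore define an irreducible chain on the same recurrent class.

By the Markov chain tree theorem (Anantharam and Tsoucas 1989), the stationary probability of a state is proportional to the sum, over spanning trees directed toward it, of the products of their transition probabilities. As in O'Cinneide (1993), the new stationary law $\widetilde\mu$ thus satisfies $\widetilde\mu_j=(1+O(\epsilon))\mu_i^{M'}$.

The learner navigates to a state drawn from $\widetilde\mu$ and plays these representatives for $B$ steps. It cuts the batch short on leaving the class, or just before $\sum_t\omega_{i_t}$ would exceed $B\zeta^{-2}$.

**Lemma 11.** Run a substituted batch in any $M\in\mathcal C$. Let $n_g$ count its plays of type $g$, excluding navigation.

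(a) The batch is cut short with probability $O(\lambda\zeta^2)$, and $\mathbb En_g\ge B[(1-O(\epsilon))m_g^{M'}-O(\lambda\zeta^2)]$.

(b) For any pairs $\iota_g\in g$, we have $\mathbb E\sum_gn_g\theta^M_{\iota_g}\ge B\sum_gm_g^{M'}\theta^M_{\iota_g}-o(B\delta)$.

(c) The expected regret, including navigation, is $B(\rho^M-\rho^\circ)-\mathbb E\sum_t\theta^M_{i_t}+o(B\delta)$.

*Proof.* Replacing $P_i^{M'}$ by $P_i^\circ+\delta^2$ on the right of (B6) produces $P_j^\circ+\delta^2$. So the square root of that right-hand side is within $O(\sqrt{d_i}+\delta)$ of $\sqrt{P_j^\circ}$ in Euclidean norm. Normalization at most doubles the distance. Thus
$$\mathsf H^2(Q_j,P_j^M)=O(d_i+d_j+\delta^2)=O(\delta^2\omega_j).$$
By Lemma 8, the laws of the batch under $M$ and under $Q$ differ by $O(\delta\sqrt B/\zeta)$ in total variation. This is smaller than any inverse polylog. Since $n_g\le B$ and the sum in (b) is $O(B\delta\zeta^{-2})$, it suffices to prove (a) and (b) under $Q$.

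Under $Q$, the uncut chain is stationary and never leaves the class. Markov's inequality and (B4) bound the probability of a cut by $O(\lambda\zeta^2)$. This gives (a).

The uncut sum in (b) has mean $B\sum_gm_g^{M'}\theta^M_{\iota_g}+O(\epsilon\lambda B\delta)$. Cutting reduces its mean by at most
$$\mathbb E\Bigl[\mathbf 1\{\text{cut}\}\sum_{t\le B}O(\delta\sqrt{\omega_{i_t}})\Bigr]=O\bigl(B\delta\sqrt{\lambda\zeta^2}\sqrt\lambda\bigr)=o(B\delta).$$
This gives (b). For (c), telescope $h$ and use (a), (B3) and $B\delta\to\infty$. ∎

### B.4 Survey and sequential tests

Put $n_1=\lceil\zeta^{-3}\delta^{-2}\rceil$ and $n_2=\lceil\zeta^{-13}\rceil$. In each active type $g$, draw $n_2$ pairs uniformly with replacement. Estimate the mean score of each from $n_1$ plays, collected in substituted batches for a model with $m_g^{M'}\ge\epsilon$.

By Lemma 11(a), this takes $O(Gn_1n_2/(\epsilon B))$ batches in expectation. Each costs $O(B\delta\zeta^{-2})$. The survey therefore costs $\text{polylog}/\delta=o(\delta T)$.

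Let $\mathcal C'\subseteq\mathcal C$ consist of the models for which, in every active type:

- each estimate $\widehat\theta_j$ is within $\zeta\delta$ of the true mean;
- the distribution function of the true means of the sampled pairs is uniformly within $\zeta^6$ of that of the whole type.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the second condition fails in a given type with probability at most $2e^{-2n_2\zeta^{12}}$. Hoeffding's inequality handles the first. The true model thus lies in $\mathcal C'$ except with negligible probability.

Fix an active type. Let $a=\max_j\widehat\theta_j$ and $z_j=a-\widehat\theta_j$. Define the harmonic mean
$$\gamma(w)=\Bigl(\frac1{n_2}\sum_j\frac1{w+z_j}\Bigr)^{-1}\quad(w>0),\qquad\gamma(0)=0.$$
It is continuous, concave and strictly increasing, and $\gamma(w)\ge w$. For $y\ge0$, solve
$$w+\gamma(w)=y,\qquad\text{and put}\quad\Delta(y)=2\gamma(w).\tag{B7}$$
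Here $y$ is a convex increasing function of $\gamma$. So $\Delta$ is concave and increasing, with $\Delta(0)=0$.

Fix $0<y\le3\Pi\delta$, take $w$ and $\gamma=\gamma(w)$ from (B7), and put
$$\vartheta=a+w+2\zeta\delta,\qquad b=\zeta/\delta.$$
A *test* draws a uniform pair of the type and uses it as the representative. The test *fails* when the running sum of $Y-\vartheta$ falls to $-b$ or below. It *passes* if it survives $n_1$ plays, and the average score is then recorded as an estimate for the pair.

Representatives change only between batches, so a test may cause up to $B$ surplus plays. We count these as plays of the test. We realize each test on its own independent sequence of outcomes.

**Lemma 12.** In every $M\in\mathcal C'$:

(a) A test uses at most $(1+O(\zeta))b/\gamma$ plays in expectation, even if $B$ surplus plays are always counted.

(b) The sum of $(a-\theta_i^M)_+$ over its plays has mean at most $(b/\gamma)(\gamma-w+O(\zeta\delta))$.

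(c) If the pair drawn has mean $\theta>\vartheta$, the test passes with probability at least $1-e^{-2b(\theta-\vartheta)/v_g}$.

*Proof.* Let $\varphi(\theta)=1/(\vartheta-\min\{\theta,a+\zeta\delta\})$. For a pair with $\theta\le a+\zeta\delta$, Wald's identity bounds the expected length before surplus by $(b+O(1))\varphi(\theta)$. The other pairs form a fraction at most $\zeta^6$ of the type, and their tests have length at most $n_1$.

The functions $\varphi(\theta)$ and $(a-\theta)_+\varphi(\theta)$ are monotone, with values in $[0,1/(\zeta\delta)]$ and $[0,1]$ respectively. Their averages over the type therefore exceed their averages over the sample by at most $\zeta^5/\delta$ and $\zeta^6$.

At the $j$th sampled pair, $\varphi\le1/(w+z_j)$ and $(a-\theta)_+\le z_j+\zeta\delta$. The two sample averages are thus at most $1/\gamma$ and $(\gamma-w+\zeta\delta)/\gamma$. The means in (a) and (b) are consequently at most
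$$(b+O(1))\Bigl(\frac1\gamma+\frac{\zeta^5}\delta\Bigr)+\zeta^6n_1+B$$
and
$$(b+O(1))\Bigl(\frac{\gamma-w+\zeta\delta}\gamma+\zeta^6\Bigr)+O(B\Pi\delta).$$
Both claims follow from $\gamma\le3\Pi\delta$.

For (c), let $\eta=2(\theta-\vartheta)/v_g$, which is $o(1/L_T)$. Since $Y$ is bounded,
$$\log\mathbb Ee^{-\eta(Y-\theta)}\le\tfrac12\eta^2(\operatorname{Var}Y+O(\eta))\le\tfrac12\eta^2v_g.$$
Hence $\exp(-\eta\sum(Y-\vartheta))$ is a nonnegative supermartingale. Its maximal inequality bounds the failure probability by $e^{-\eta b}$. ∎

### B.5 The main phase

It remains to control the regret over $T$ further steps, uniformly on $\mathcal C'$. There are finitely many deterministic learners for these steps. By the minimax theorem (Sion 1958), the best worst-case regret of a mixture of them equals the supremum, over finitely supported priors on $\mathcal C'$, of the best Bayesian regret. Fix such a prior.

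Use $I=\lceil1/\zeta\rceil$ rounds. Each consists of $T'/B$ substituted batches, where
$$T'=B\lceil(1+1/L_T)T/(IB)\rceil.$$
Thus $IT'=(1+o(1))T$. By Lemma 11(a) and Azuma's inequality, the rounds contain at least $T$ steps except with negligible probability.

Write $\mathbb E_r$ for conditional expectation given the history before round $r$. In each batch of that round, draw $M'$ independently from the posterior at the start of the round.

For each model and type, fix a *best pair* maximizing $\theta_i^M$, and call its mean $\theta_g^{M}$. In an active type, let $y^M=(\theta_g^M-a)_+$. Let $\chi_r^M$ indicate that the best pair has passed no test before round $r$. Suppressing the type, define
$$\bar m=\mathbb E_rm_g^M,\qquad p_r=\mathbb E_r[m_g^M\chi_r^M],\qquad q_r=\mathbb E_r[m_g^M\chi_r^My^M],\qquad y=q_r/p_r,$$
with $y=0$ if $p_r=0$. Note that $y\le3\Pi\delta$. Take $w$, $\gamma$ and $\Delta_r=2\gamma$ from (B7).

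The *incumbent* $\iota_g$ is the pair with the largest estimate from the survey or from a test passed in an earlier round. Call that estimate $\widehat\theta$, so that $\widehat\theta\ge a$. If $p_r\ge\zeta$, the type runs
$$N=\bigl\lfloor(1-1/L_T)\,p_rT'\gamma/b\bigr\rfloor$$
tests in succession. Otherwise it runs none. Its representative is the incumbent for the rest of the round. Tests unfinished at the end of the round are abandoned.

An inactive type always uses a pair $\iota_g$ that maximizes $\theta_i^\circ$ within the type.

**Lemma 13 (Cost of a round).** The Bayesian regret of round $r$ is at most $T'\sum_{g\text{ active}}\mathbb E[p_r\Delta_r]+o(T'\delta)$.

*Proof.* By Hoeffding's inequality and a union bound over all tests, every recorded estimate is $\zeta\delta$-accurate except with negligible probability. The exceptional event contributes negligibly to the Bayesian regret.

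By Lemma 11(c), we must compare the benchmark $T'(\rho^M-\rho^\circ)\le T'\sum_gm_g^M\theta_g^M$ with the expected total score. By Lemma 11(b), that score is at least
$$T'\sum_g\bar m\,\theta^M_{\iota_g}-\sum_g\mathbb E\sum_{\text{test plays of }g}(\theta^M_{\iota_g}-\theta^M_{i_t})-o(T'\delta).$$
Here $\bar m=\mathbb E_rm_g^M$ for inactive types as well.

In an inactive type, both $\theta_g^M$ and $\theta^M_{\iota_g}$ are within $O(\delta\sqrt{\omega_g})$ of $\theta^\circ_{\iota_g}$. Each model gives inactive types total mass at most $S\epsilon$. By Cauchy–Schwarz and (B4), they contribute $O(T'\delta\sqrt{\epsilon\lambda})=o(T'\delta)$.

In an active type, $\theta_g^M\le\widehat\theta+\zeta\delta$ if $\chi_r^M=0$, and $\theta_g^M\le a+y^M$ always. Its share of the benchmark therefore has posterior mean at most
$$T'\bigl[(\bar m-p_r)\widehat\theta+p_r(a+y)+\bar m\zeta\delta\bigr].$$
Its tests use at most $p_rT'$ plays in expectation, by Lemma 12(a). By Lemma 12(b), its share of the score is at least
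$$T'\bigl[\bar m\widehat\theta-p_r(\widehat\theta-a)-p_r(\gamma-w)-O(\bar m\zeta\delta)\bigr].$$
The difference is $T'p_r(y+\gamma-w)+O(T'\bar m\zeta\delta)$, and $y+\gamma-w=\Delta_r$. The numbers $\bar m$ sum to one over all types, which completes the proof. ∎

Put
$$K_g=|g|+\frac A{GL_T},\qquad k_g=\frac{K_gv_g}{1-1/L_T},\qquad e_r=\frac{p_rT'\Delta_r^2}{2k_g}.$$
Since $k_g\ge A/\Pi$ and $T'=O(\zeta T)$, we have $e_r=O(\Pi^3\zeta)$.

**Lemma 14 (Progress in a round).** For some deterministic $\varkappa=1+O(\zeta^{3/2})$ with $\varkappa\ge1$, every active type satisfies
$$\mathbb E_rp_{r+1}\le\frac{\varkappa\,p_r}{1+e_r},\qquad\mathbb E_rq_{r+1}\le\frac{\varkappa\,q_r}{1+e_r}.$$

*Proof.* Condition on the history and on $M$. Let $\pi^M$ be the probability that the best pair passes a test in this round. We claim that
$$\pi^M\ge\frac{2p_rT'\gamma}{k_g}(y^M-w)-O(\zeta^{3/2}).\tag{B8}$$
If $\gamma=0$, $p_r<\zeta$ or $\theta_g^M\le\vartheta$, the first term is at most $O(\Pi^3\zeta^2)$ and the claim is immediate. Assume that none of these holds.

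First, all $N$ tests finish except with negligible probability. By Lemma 11(a), $\bar m\ge p_r\ge\zeta$ and Azuma's inequality, the type receives at least $(1-1/(2L_T))p_rT'$ plays. The demand of the tests is bounded by a sum of independent variables in $[0,2n_1]$. By Lemma 12(a), their total mean is at most $(1-3/(4L_T))p_rT'$. Since $p_rT'/n_1\ge A/\text{polylog}$, Bernstein's inequality shows that demand exceeds supply with negligible probability.

Next let $\xi=2b(\theta_g^M-\vartheta)/v_g=O(\Pi^2\zeta)$. By Lemma 12(c), each test draws and passes the best pair with probability at least $(\xi-\xi^2)/K_g$. Up to a negligible term,
$$\pi^M\ge1-e^{-N(\xi-\xi^2)/K_g}\ge\frac{N\xi}{K_g}-O(\Pi^6\zeta^2),$$
because $N\xi/K_g=O(\Pi^3\zeta)$. Removing the floor in $N$ and the margin $2\zeta\delta$ in $\vartheta$ costs no more than this error. As $\Pi^6\zeta^2\le\zeta^{3/2}$, (B8) follows.

Multiply (B8) by $m_g^M\chi_r^M$ and take posterior means. Since $y-w=\gamma$,
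$$\mathbb E_rp_{r+1}\le p_r\bigl(1-e_r+O(\zeta^{3/2})\bigr).$$
Now multiply instead by $m_g^M\chi_r^My^M$. Cauchy–Schwarz gives $\mathbb E_r[m_g^M\chi_r^M(y^M)^2]\ge q_ry$, so the same inequality holds for $q$. Finally, $1-e_r\le1/(1+e_r)$ and $e_r\le1$. ∎

### B.6 Proof of Theorem 6

For an active type and remaining time $\tau\ge0$, define
$$\Psi(p,q,\tau)=\sqrt{2k_gp\tau}\;f\!\left(p\,\Delta(q/p)\sqrt{\frac\tau{2k_gp}}\right),$$
with $f$ from Lemma 9 and $\Psi=0$ when $p=0$.

*Concavity.* The map $(c,z)\mapsto zf(c/z)$ is the perspective of a concave function, so it is concave. It is also nonnegative on the quadrant, and hence nondecreasing in both arguments. The maps $(p,q)\mapsto p\Delta(q/p)$ and $p\mapsto\sqrt p$ are concave and nonnegative. It follows that $\Psi$ is concave and nondecreasing in $(p,q)$. It vanishes at the origin, so $\Psi(\varkappa p,\varkappa q,\tau)\le\varkappa\Psi(p,q,\tau)$.

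*One round.* For $r=0,\dots,I$, let $\tau_r=(I-r)T'$ and $\Psi_r=\Psi(p_r,q_r,\tau_r)$. Jensen's inequality and Lemma 14 give
$$\mathbb E_r\Psi_{r+1}\le\varkappa\,\Psi\Bigl(\frac{p_r}{1+e_r},\frac{q_r}{1+e_r},\tau_r-T'\Bigr).\tag{B9}$$

Suppose $\Delta_r>0$, and put $x=\Delta_r^2p_r\tau_r/(2k_g)$. Then $\Psi_r=(2k_g/\Delta_r)F(x)$. The value of $\Psi$ on the right of (B9) is $(2k_g/\Delta_r)F(x')$, where
$$x'=\frac{x-e_r}{1+e_r},\qquad1+x'=\frac{1+x}{1+e_r}.$$
By Lemma 9,
$$F(x)-F(x')\ge\log(1+e_r)\ge(1-e_r)e_r.$$
Since $2k_ge_r/\Delta_r=T'p_r\Delta_r$, we obtain
$$\varkappa^{-1}\mathbb E_r\Psi_{r+1}\le\Psi_r-(1-e_r)T'p_r\Delta_r.$$
If $\Delta_r=0$, then $q_r=q_{r+1}=0$ almost surely, and the same inequality holds.

*Summation.* Multiply by $\varkappa^{-r}$, take expectations and sum over rounds. Since $\varkappa^I=1+o(1)$ and $e_r=o(1)$ uniformly,
$$\sum_{r<I}T'\,\mathbb E[p_r\Delta_r]\le(1+o(1))\Psi_0\le(f_\star+o(1))\sqrt{2TK_gv_g\,\mathbb Em_g^M}.$$

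Finally, sum over active types and apply Cauchy–Schwarz. We have $\sum_gK_g=(1+o(1))SA$, and (B5) gives $\sum_gv_g\mathbb Em_g^M\le V+o(1)$. By Lemma 13, the Bayesian regret of the main phase is at most
$$(f_\star+o(1))\sqrt{2VSAT},$$
uniformly over priors. Minimax duality gives the same bound uniformly over $\mathcal C'$. Localization, the survey and the failure events add $o(\sqrt{AT})$. Since $f_\star\sqrt{2V}=c_\star\sqrt{D+27/32}$, the theorem follows. ∎
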